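# The Number of Coordinates in Pareto Regret for Smoothed Adversarial Multi-Objective Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adversarial multi-objective bandit, the learner seeks a cumulative reward vector that no fixed arm exceeds in every coordinate. Guan and Xu showed that the worst-case Pareto regret with $K$ arms and $T$ rounds has order $\sqrt{KT}$, whatever the number $D$ of coordinates. Their lower bound reaches large $D$ by copying a coordinate, which leaves open whether distinct coordinates help. We answer this question in the smoothed model, where the adversary chooses a density bounded by $\phi$ for every reward entry and the entries are drawn independently. On the negative side, every policy has Pareto regret at least of order
$$\sqrt{KT}\,\exp\!\Big(-\frac{C}{\phi}\sqrt{\frac{\log D}{K}}\Big)+K\phi\log^2\frac{eT}{K\phi^2}.$$
Thus the order $\sqrt{KT}$ persists until $D$ is exponential in $K$, and the later improvement is slower than any power of $D$. On the positive side, a new algorithm attains this expression with a different absolute constant in the exponent. Under full information, the decay in $D$ is polynomial. For fixed $K,\phi$ and a suitable $D=\mathrm{poly}(T)$, the minimax Pareto regret is $O(\log T)$ with full information and $T^{1/2-o(1)}$ with bandit feedback.

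## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks one of $K$ arms and sees only the reward of that arm. Against an oblivious adversary, the optimal regret after $T$ rounds has order $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2010). In a multi-objective bandit (MO-MAB), rewards have $D$ coordinates and are compared by Pareto dominance (Drugan and Nowé, 2013). Keeping up with an arm in a single coordinate removes all Pareto regret against it, so every additional coordinate gives the learner another opportunity.

In stochastic MO-MAB, a favorable coordinate can indeed lower the regret (Guan and Xu, 2026a). For adversarial MO-MAB, Xu and Klabjan (2023) introduced a Pareto regret based on cumulative rewards, and Guan and Xu (2026b) determined its minimax order. For $K\ge4$, $T\ge6$ and $D\ge2$, it is $\Theta(\min\{U_0,\sqrt{KU_0}\})$, where $U_0$ is the largest cumulative reward of any arm in any coordinate. They conclude that $D$ does not affect the rate, that one coordinate suffices to attain it, and that full information only replaces $K$ by $\log K$.

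The lower bounds behind these conclusions are built from two coordinates, and the others are copies or averages. Independent coordinates behave very differently. Among $K$ independent uniform points in $[0,1]^D$, a given point is dominated with probability at most $K2^{-D}$. One might therefore expect independent perturbations to make Pareto regret collapse at moderate $D$. We ask:

> *How far can the rate $\sqrt{KT}$ be improved when every coordinate carries its own randomness?*

The answer is that it can be improved, but only very slowly. Our contributions are as follows.

We first prove a lower bound for every $D$ in the smoothed model with density bound $\phi$. Reducing the regret to $\varepsilon\sqrt{KT}$, for small $\varepsilon$, requires $\log D=\Omega(K\phi^2\log^2(1/\varepsilon))$. No number of coordinates reduces it below order $K\phi\log^2(eT/(K\phi^2))$.

We then show that both statements are tight. A policy that follows one specified coordinate gains nothing from smoothing. Ours averages the coordinates and controls its realized regret against each arm by the number of rounds in which it does not play that arm.

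Finally, we show that the decay is polynomial in $D$ under full information. After smoothing, the two feedback models can therefore differ exponentially in their dependence on $T$.

## 2 Problem Formulation

### 2.1 Setting and notation

Arm $i\in[K]$ has reward vector $r^{i,t}\in[0,1]^D$ in round $t\in[T]$. The learner chooses $a_t$, possibly at random, and observes $r^{a_t,t}$.

An instance is **$\phi$-smooth** if the $KTD$ entries $r_d^{i,t}$ are independent and each has a density bounded by $\phi$. The adversary chooses these densities before play, and they may vary arbitrarily with $i$, $t$ and $d$. For example, it may add independent uniform noise of width $1/\phi$ to any reward sequence in $[1/4,3/4]^D$. The learner knows $K,D,T,\phi$ and nothing else about the densities.

Throughout, $K\ge2$, $D\ge1$, $\phi\ge48$ and $T\ge K\phi^2$. Logarithms are natural. The letters $c,C$ denote positive absolute constants whose values may change. We write
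$$\kappa:=\frac1\phi\sqrt{\frac{\log D}{K}},\qquad H:=\log\frac{eT}{K\phi^2}.$$

### 2.2 Regret

Define
$$R_{i,d}(t):=\sum_{s\le t}\big(r_d^{i,s}-r_d^{a_s,s}\big),\qquad n_i(t):=\#\{s\le t:a_s\ne i\}.$$
We omit the argument when $t=T$. We use the Pareto regret of Guan and Xu (2026b) unchanged:
$$R_T^{\mathrm{fs}}:=\Big[\max_i\min_dR_{i,d}\Big]_+ .$$
With $\bar R_i:=D^{-1}\sum_dR_{i,d}$, we have $R_T^{\mathrm{fs}}\le[\max_i\bar R_i]_+$.

### 2.3 Mathematical form of the main question

We study
$$\mathcal V:=\inf_{\text{policies}}\ \sup_{\phi\text{-smooth instances}}\mathbb E[R_T^{\mathrm{fs}}].$$
The corresponding value when all reward vectors are revealed after each round is $\mathcal V^{\mathrm{fi}}$.

Every smooth entry has mean at least $1/(2\phi)$, so $U_0$ is of order $T$ for fixed $\phi$. The existing upper bound then reads $\mathcal V=O(\sqrt{KT})$. The existing lower bounds do not apply, because their instances are not smooth.

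## 3 Lower Bound Analyses

We perturb $D$ copies of one scalar problem:
$$r_d^{i,t}=y_{i,t}+\xi_d^{i,t},\qquad y_{i,t}\in\{\tfrac14,\tfrac34\},\qquad \xi_d^{i,t}\sim\mathrm{Unif}\big[-\tfrac1{2\phi},\tfrac1{2\phi}\big].\tag{1}$$
The perturbations are independent, so every fixed choice of $y$ gives a $\phi$-smooth instance. We draw $y$ at random before play and say that $y_{i,t}$ has *bias* $x$ if its mean is $1/2+x$.

In the reference experiment, arm 1 has bias $\Delta$ and all other arms have bias zero. The alternative selects an arm $i\ne1$ and one of $J$ geometrically growing windows $(t/8,t]$.

| Arm | Rounds up to $t/8$ | Rounds in $(t/8,t]$ | Rounds after $t$ |
|---|---|---|---|
| $1$ | bias $\Delta$ | bias $\Delta$ | $y=1/4$ |
| $i$ | bias $0$ | bias $3\Delta$ | $y=3/4$ |
| others | bias $0$ | bias $0$ | $y=1/4$ |

If the learner misses the change during the window, arm $i$ gets ahead in every coordinate. The last column prevents later perturbations from erasing this lead.

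The rate can be anticipated as follows. Over $n$ rounds away from arm 1, the most favorable coordinate cancels about $\phi^{-1}\sqrt{n\log D}$ of the regret. Exploration is thus free only while $\Delta^2n\lesssim K\kappa^2$. This budget is shared among $K-1$ arms and $J$ windows, so some change is missed with probability $e^{-O(\kappa^2/J)}$. Using $J$ windows shortens the first one by a factor $e^{-O(J)}$. The two effects balance at $J\asymp\kappa$.

The next lemma makes this precise. All proofs are in the appendix.

**Lemma 1 (Hidden window).** *Let $J\ge1$ be an integer, $h\ge1$, $0<\Delta\le1/24$ and $\tau=\lfloor T/8^J\rfloor$. Put $\ell=K\kappa^2$ if $\Delta<2/\phi$, and $\ell=0$ otherwise. If $\ell\le KJh/1152$ and $\Delta^2\tau\ge2KJh$, then*
$$\mathcal V\ge\min\Big\{\frac{KJh}{1152\,\Delta},\ \frac38\Delta\tau e^{-h}\Big\}.$$

Choosing $J$ and $h$ first of order $1+\kappa$, and then of order $H$, gives our main result.

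**Theorem 2 (Lower bound for every $D$).**
$$\mathcal V\ge c\big(\sqrt{KT}\,e^{-102\kappa}+K\phi H^2\big).$$

In particular, $\mathcal V=\Theta(\sqrt{KT})$ whenever $D\le e^{K\phi^2}$. The same construction shows that following a single coordinate never improves on this order.

**Corollary 3 (One coordinate).** *For every $D$, a policy that reads only coordinate 1 has expected Pareto regret at least $c\sqrt{KT}$ on some $\phi$-smooth instance.*

**Relation to existing lower bounds.** Hiding a change in the least explored of several geometric windows is an idea of Auer and Chiang (2016). They use it for two scalar arms with a constant gap, assuming that the policy has polylogarithmic stochastic regret. We make no assumption on the policy. Its exploration budget follows from the Pareto criterion itself, and optimizing the gap and the number of windows gives the dependence on $D$ and $K$. The term $H^2$ is the counterpart of their $\log^2T$ threshold.

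## 4 Algorithms and Upper Bound Analyses

To benefit from smoothing, a policy must keep its regret against each arm at the scale of the random fluctuations in that comparison. These fluctuations arise only in rounds when the arm is not played. A bound in terms of $T$ alone therefore does not suffice.

We state one reduction for both feedback models. Before each round, a policy chooses an arm $a_t$ and a set $O_t\ni a_t$ of arms whose vectors it will read. Its choices depend only on its own randomness and the vectors already read. Let $u_i:=\#\{t:i\notin O_t\}$. Under bandit feedback, $u_i=n_i$.

**Lemma 4 (Reduction).** *Let $A,m\ge1$ be constants with*
$$2^{11}\phi^2A^2\le\min\{m,\tfrac12\log D\}.$$
*Suppose that, on a $\phi$-smooth instance, a policy satisfies $\bar R_i\le A\sqrt{m+u_i}+Z$ for all $i$, where $Z\ge0$ is a random variable. Then*
$$\mathbb E[R_T^{\mathrm{fs}}]\le A\sqrt{2m}+2\,\mathbb EZ+CKA\sqrt T/D.$$

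### 4.1 The scalar policy

Algorithm 1 in Appendix A.4 adds a variance bonus to Tsallis-INF. Algorithm 2 restarts it when the most played arm changes between doubling checkpoints. The restarts avoid a union bound over arms, which would introduce a factor depending on $\log K$.

**Proposition 5 (Scalar guarantee).** *Let $\Lambda\ge1$, and let $m$ be an integer with*
$$\max\{64K\Lambda,\ Te^{1-\Lambda}\}\le m\le T.$$
*There is an absolute constant $C_1\ge1$ such that, on every fixed sequence $g_{i,t}\in[0,1]$, Algorithm 2 satisfies*
$$\sum_{t\le T}(g_{i,t}-g_{a_t,t})\le C_1\Lambda\sqrt{K(m+n_i)}+Z\qquad\text{for all }i,$$
*where $Z\ge0$ and $\mathbb EZ\le C_1\sqrt{Km}$.*

### 4.2 The minimax rate

We run Algorithm 2 on $g_{i,t}=D^{-1}\sum_dr_d^{i,t}$. Lemma 4 permits $\Lambda$ of order $\kappa$, and $m/T$ can then be exponentially small in $\kappa$.

**Theorem 6 (Minimax rate).**
$$c\big(\sqrt{KT}\,e^{-C\kappa}+K\phi H^2\big)\ \le\ \mathcal V\ \le\ C\big(\sqrt{KT}\,e^{-c\kappa}+K\phi H^2\big).$$

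For small $\varepsilon$ and sufficiently large $T$, the least $D$ that permits regret $\varepsilon\sqrt{KT}$ therefore satisfies
$$\log D=\Theta\big(K\phi^2\log^2(1/\varepsilon)\big).$$
Once $\log D\ge CK\phi^2H^2$, the value is $\Theta(K\phi H^2)$, and further coordinates do not change its order.

**Extension to the full-information setting.** The construction of Section 3 depends on the cost of exploration. Without that cost, the rate changes.

**Theorem 7 (Full information).** *For every $D$, we have $\mathcal V^{\mathrm{fi}}\ge c\sqrt T\,D^{-512/\phi^2}$. If $\log D\ge C\phi^2\log K$, then*
$$\mathcal V^{\mathrm{fi}}\le C\sqrt T\,D^{-c/\phi^2}+C\phi\log(KT).$$

Fix $K$ and $\phi$, and take $D=\lceil(KT)^{C\phi^2}\rceil$ with $C$ large. Theorems 2 and 7 give
$$\mathcal V\ge\sqrt T\,e^{-O(\sqrt{\log T})},\qquad\mathcal V^{\mathrm{fi}}=O(\log T).$$
Without smoothing, both values have order $\sqrt T$.

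## 5 Conclusions and Future Work

The dimension-free rate of Guan and Xu survives independent perturbation of exponentially many coordinates. Beyond that range, coordinates help by a factor $\exp(-\Theta(\kappa))$, until the regret reaches order $K\phi H^2$.

The improvement concerns realized cumulative rewards, which is how $R_T^{\mathrm{fs}}$ is defined. We claim no such improvement for a criterion based on mean rewards. The absolute constants in the upper and lower exponents differ, and we have not optimized them. Finding the sharp constant and adapting to an unknown $\phi$ remain open.

## A Technical appendices

### A.1 Related work

**Smoothed analysis.** The framework is due to Spielman and Teng (2004). The bounded-density model comes from Beier and Vöcking (2004). Röglin and Teng (2009) used it to count Pareto-optimal solutions with several objectives. Those results concern offline optimization.

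**Scalar bandits.** Tsallis-INF (Zimmert and Seldin, 2021) bounds signed expected regret through the probabilities of not playing the comparator. Guan and Xu (2026b) explain why signed bounds do not control Pareto regret. Bubeck and Slivkins (2012) give high-probability guarantees for stochastic and adversarial rewards together, with additional logarithms in $K$ and $T$.

Our bonus descends from EXP3.P (Auer et al., 2002). Its square-root accumulation and the restarts on a change of leader are adapted from Dann, Wei and Zimmert (2023), who analyze pseudo-regret. Proposition 5 controls realized regret, with a remainder of small expectation and no $\log K$ factor. Our full-information policy is a sampled version of Squint (Koolen and van Erven, 2015).

### A.2 Lower-bound analysis

#### A.2.1 The effect of the perturbations

For rewards of the form (1), put
$$Y_i(t)=\sum_{s\le t}(y_{i,s}-y_{a_s,s}),\qquad N_{i,d}(t)=\sum_{s\le t}(\xi_d^{a_s,s}-\xi_d^{i,s}),$$
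and $W_i(t)=\max_dN_{i,d}(t)-\Delta n_i(t)/2$. Then
$$\min_dR_{i,d}(t)=Y_i(t)-\Delta n_i(t)/2-W_i(t).\tag{2}$$

The action $a_s$ is independent of the perturbations in round $s$. By Hoeffding's lemma, for every real $u$,
$$\exp\big(uN_{i,d}(t)-u^2n_i(t)/(4\phi^2)\big)\quad\text{is a supermartingale.}\tag{3}$$
Taking $u=2\phi^2\Delta$ and summing over $d$ gives $\mathbb Ee^{uW_i(t)}\le D$. Jensen's inequality then gives $\mathbb Ee^{2\Delta W_i(t)}\le D^{1/\phi^2}=e^{K\kappa^2}$. If $\Delta\ge2/\phi$, then $W_i(t)\le0$ surely, because $N_{i,d}(t)\le n_i(t)/\phi$. With $\ell$ as in Lemma 1, both cases yield
$$\mathbb Ee^{2\Delta W_i(t)}\le e^\ell,\qquad\mathbb EW_i(t)\le\ell/(2\Delta).\tag{4}$$

#### A.2.2 Proof of Lemma 1

Fix a policy, and let $\rho$ be its worst expected regret over smooth instances. Its expected regret under any distribution of $y$ is also at most $\rho$. We may assume $\rho\le KJh/(1152\Delta)$.

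Let $P_0$ be the reference experiment, with independent $y_{i,s}$. Since $\mathbb E_0Y_1(T)=\Delta\mathbb E_0n_1$, (2) and (4) give $\rho\ge\Delta\mathbb E_0n_1/2-\ell/(2\Delta)$. Hence
$$\Delta^2\mathbb E_0n_1\le2\Delta\rho+\ell\le KJh/384.$$

The windows $(8^{j-1}\tau,8^j\tau]$, $j\in[J]$, are disjoint. There are at least $KJ/2$ pairs consisting of an arm $i\ne1$ and a window. For some pair, the number $N$ of pulls of $i$ in the window satisfies $\Delta^2\mathbb E_0N\le h/192$.

Write this window as $(t/8,t]$, so $t\ge8\tau$. Let $P_1$ be the alternative of Section 3, and let $E=\{N\le t/8\}$. Markov's inequality gives $P_0(E)\ge1/2$.

Through round $t$, only pulls of $i$ in the window distinguish the two experiments. By data processing, each contributes relative entropy at most
$$\mathrm{kl}(\tfrac12\,\|\,\tfrac12+6\Delta)=-\tfrac12\log(1-144\Delta^2)\le96\Delta^2.$$
The divergence between the histories through round $t$ is thus at most $h/2$. Data processing for $E$ gives $P_0(E)\log(1/P_1(E))\le h/2+\log2$, so
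$$P_1(E)\ge e^{-h}/4.$$

Now work under $P_1$. Given the past and $a_s$, the mean of $y_{i,s}-y_{a_s,s}$ is at least $-\Delta$ before the window. Inside the window, it is at least $2\Delta$ if $a_s\ne i$, and zero otherwise. On $E$, these means sum to at least
$$2\Delta\cdot\tfrac34t-\tfrac18\Delta t=\tfrac{11}8\Delta t.$$

Note that $\Delta^2\tau\ge\max\{4h,\ell\}$. By the Azuma–Hoeffding inequality, $Y_i(t)$ falls more than $\Delta t/4$ below the sum of its conditional means with probability at most $e^{-\Delta^2t/8}\le e^{-4h}$. By (4),
$$P_1\{W_i(t)>\Delta t/4\}\le e^{\ell-\Delta^2t/2}\le e^{-4h}.$$
Since $2e^{-4h}\le e^{-h}/8$, with probability at least $e^{-h}/8$ equation (2) gives
$$\min_dR_{i,d}(t)\ge\big(\tfrac{11}8-\tfrac14-\tfrac12-\tfrac14\big)\Delta t\ge3\Delta\tau.$$
After round $t$, arm $i$ has the largest reward in every coordinate, so no $R_{i,d}$ decreases. Therefore $\rho\ge\frac38\Delta\tau e^{-h}$. ∎

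#### A.2.3 Proof of Theorem 2

First choose an arm uniformly at random. Give it $y=3/4$ throughout, and give the others $y=1/4$. Each miss costs at least $1/4$ in every coordinate. Since $T\ge K$, the expected number of misses is at least $(K-1)/2$. Thus
$$\mathcal V\ge K/16.\tag{5}$$

*The first term.* Take $J=h=\lfloor34\kappa\rfloor+1$, so that $\ell\le K\kappa^2\le KJh/1152$.

If $\tau\ge1152KJ^2$, apply Lemma 1 with $\Delta=J\sqrt{2K/\tau}\le1/24$. Since $\tau\ge T8^{-J}/2$,
$$\mathcal V\ge c\sqrt{K\tau}\,e^{-J}\ge c\sqrt{KT}\,e^{-3J}.$$
Otherwise $T\le1152KJ^28^J$. Then $\sqrt{KT}e^{-3J}\le34K$, and (5) gives the same conclusion. Finally, $3J\le102\kappa+3$.

*The second term.* Put $S=T/(K\phi^2)\ge1$. If $S\ge64$, take
$$\Delta=2/\phi,\qquad J=\lfloor\log_{64}S\rfloor,\qquad h=\tfrac14\log S.$$
Then $\ell=0$, $\tau\ge T/(2\sqrt S)$ and $\Delta^2\tau\ge2K\sqrt S\ge2KJh$. Lemma 1 yields
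$$\mathcal V\ge cK\phi\min\{Jh,S^{1/4}\}\ge cK\phi H^2.$$

If $S<64$, it suffices to prove $\mathcal V\ge cK\phi$. For $\phi<144$, this follows from (5). For $\phi\ge144$, apply Lemma 1 with $J=h=1$ and $\Delta=6/\phi$, using $\tau\ge T/16$.

Averaging the two lower bounds proves the theorem. ∎

#### A.2.4 Proof of Corollary 3

Use the preceding construction with $D=1$, hence $\kappa=0$, on coordinate 1. That proof uses $\rho$ only as an upper bound on $\mathbb E[R_{k,1}]_+$ for a designated arm $k$. This is arm 1 under $P_0$, arm $i$ under $P_1$, and the hidden arm in (5).

In all other coordinates, give $k$ base reward $3/4$ and the other arms $1/4$, with the same type of perturbation. The policy's actions are unchanged. For $d\ne1$ we have $R_{k,d}\ge n_k/4\ge[R_{k,1}]_+/4$. Thus $R_T^{\mathrm{fs}}\ge[R_{k,1}]_+/4$, and the proof applies with $4\rho$ in place of $\rho$. ∎

### A.3 Proof of the reduction

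**Lemma 8 (Shifting a smooth sum).** *Let $X$ be a constant plus a sum of $n$ independent variables with densities bounded by $\phi$. Suppose $\phi z\ge6$ and $\theta:=8\phi z/n\le1$. If $\mathbb P\{X\le z\}\ge1/8$, then*
$$\mathbb P\{X\le0\}\ge2^{-8}e^{-\theta^2n}.$$

*Proof.* Represent the $j$th summand as $Q_j(U_j+\epsilon_j/2)$. Here $Q_j$ is its quantile function, $U_j$ is uniform on $(0,1/2)$, and $\epsilon_j$ is a fair bit, all independent. The density bound implies $Q_j(u+1/2)-Q_j(u)\ge1/(2\phi)$.

Reset each bit to zero independently with probability $\theta$. The number of changed bits is binomial with mean $4\phi z$. By Chernoff's bound, it is at least $2\phi z$ except with probability $e^{-\phi z/2}\le1/16$. When it is, the sum decreases by at least $z$. The modified law therefore gives $\{X\le0\}$ probability at least $1/16$.

The likelihood ratio of the modified bits has second moment $(1+\theta^2)^n$ under the original law. Cauchy–Schwarz gives $16^{-2}\le\mathbb P\{X\le0\}(1+\theta^2)^n$. ∎

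*Proof of Lemma 4.* Put $B_i=A\sqrt{2u_i}$, and define
$$F_i=\{u_i>m,\ \ \bar R_i\le2B_i,\ \ R_{i,d}>0\text{ for all }d\}.$$
Suppose the Pareto regret is positive and attained by arm $i$. It is then at most $\bar R_i$, and there are three cases.

- If $u_i\le m$, it is at most $A\sqrt{2m}+Z$.
- If $u_i>m$ and $Z\ge B_i$, it is at most $2Z$.
- Otherwise $F_i$ occurs, and it is at most $2A\sqrt{2T}$.

It remains to prove $\mathbb P(F_i)\le C/D$.

Condition on the policy's randomness and all vectors it reads. This fixes the actions and $n=u_i$, and we may assume $n>m$. The unread entries remain independent with their original laws. Hence the $R_{i,d}$ are conditionally independent across $d$, and each has the form required in Lemma 8.

Take $z=4B_i$. Then $\theta^2n=2^{11}\phi^2A^2\le\min\{m,\frac12\log D\}$, so $\theta\le1$. With $\pi=2^{-8}D^{-1/2}$, Lemma 8 gives
$$\mathbb P\{R_{i,d}\le z\}\ge\tfrac18\quad\Longrightarrow\quad\mathbb P\{R_{i,d}\le0\}\ge\pi.$$

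Let $\Gamma_d=\mathbf 1\{R_{i,d}>0\}\,(1+\pi\mathbf 1\{R_{i,d}\le z\})$. If the premise holds, then $\mathbb E\Gamma_d\le(1-\pi)(1+\pi)\le1$. If it fails, then $\mathbb E\Gamma_d\le1+\pi/8$. By independence, $\mathbb E\prod_d\Gamma_d\le e^{\pi D/8}$.

On $F_i$, the $R_{i,d}$ are positive and have average at most $z/2$. At least half of them are therefore at most $z$, so $\prod_d\Gamma_d\ge(1+\pi)^{D/2}\ge e^{\pi D/4}$. Markov's inequality gives
$$\mathbb P(F_i)\le e^{-\pi D/8}=e^{-\sqrt D/2^{11}}\le C/D.\qquad∎$$

### A.4 Algorithm specifications

Take $\Lambda,m$ as in Proposition 5, and set
$$\lambda=3\Lambda,\quad\beta_+=(Km)^{-1/2},\quad\beta_-=e^{-\Lambda}\beta_+,\quad\eta_t=(m+t)^{-1/2},\quad\gamma_t=32\eta_t^2.$$
For a probability vector $q$, let $\Psi(q)=2(\sum_i\sqrt{q_i}-1)\ge0$.

**Algorithm 1 (Tsallis-INF with a variance bonus).** Start with $X_0=0$ and $V_{i,0}=\lambda Km$. In local round $t$:

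1. Let $q_t$ maximize $\langle q,X_{t-1}\rangle+\Psi(q)/\eta_t$ over probability vectors.
2. Set $p_{i,t}=(1-K\gamma_t)q_{i,t}+\gamma_t$, and draw $a_t\sim p_t$.
3. Set $v_{i,t}=(1-p_{i,t})/p_{i,t}$ and $V_{i,t}=V_{i,t-1}+v_{i,t}$.
4. Set $\beta_{i,t}=\max\{\sqrt{\lambda/V_{i,t}},\beta_-\}$ and $b_{i,t}=3\beta_{i,t}v_{i,t}$.
5. Set $\hat g_{i,t}=g_{i,t}\mathbf 1\{a_t=i\}/p_{i,t}$ and $X_t=X_{t-1}+\hat g_t+b_t$.

**Algorithm 2 (Leader restarts).** Start a copy of Algorithm 1. The *checkpoints* are the times $m,2m,4m,\ldots$ below $T$. At checkpoint $s$, let the *leader* $k_s$ be the most played arm in rounds $1,\ldots,s$, breaking ties by index. Start a fresh independent copy after the first checkpoint, and after every checkpoint whose leader differs from the previous one.

### A.5 Upper bounds under bandit feedback

#### A.5.1 One run

**Lemma 9.** *Fix the scalar rewards and an arm $k$. There is a variable $Z_k\ge0$ with $\mathbb EZ_k\le Ce^{-2\Lambda}\sqrt{Km}$ such that Algorithm 1 satisfies, simultaneously for all $\tau\le T$,*
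$$\sum_{t\le\tau}(g_{k,t}-g_{a_t,t})\le C\Lambda\sqrt{K(m+n_k(\tau))}+Z_k.$$

*Proof.* Sums over $t$ run to $\tau$, and $\mathbb E_t$ denotes expectation given the rounds before $t$. Put $\bar n=\sum_t(1-p_{k,t})$. The parameter choices give
$$K\gamma_t\le\tfrac12,\qquad q_{i,t}\le2p_{i,t},\qquad\beta_{i,t}\le\beta_+\le\tfrac13,\qquad\sum_t\eta_t^2\le\Lambda.$$
We also use $\sum_ip_{i,t}(1-p_{i,t})\le2(1-p_{k,t})$.

*The potential.* Let $\Phi_t(X)=\max_q\{\langle q,X\rangle+\Psi(q)/\eta_t\}$. Then $\Phi_0(0)\le2\sqrt{Km}$ and $X_{k,\tau}\le\Phi_\tau(X_\tau)$. Since $\Psi(q)\le2\sum_{i\ne k}\sqrt{q_i}$,
$$\Phi_t(X_{t-1})-\Phi_{t-1}(X_{t-1})\le\eta_t\Psi(q_t)\le3\eta_t\sqrt{K(1-p_{k,t})}.$$

Fix a round and drop its index from $p,q,\eta,\gamma,b$. Put
$$x_i=\hat g_{i,t}-g_{a_t,t}=g_{a_t,t}\,\frac{\mathbf 1\{a_t=i\}-p_i}{p_i},\qquad z_i=x_i+b_i.$$
Both $|x_i|$ and $b_i$ are at most $1/p_i$, and $\eta\sqrt{q_i}/p_i\le\eta\sqrt{2/\gamma}=1/4$. The maximizer $q$ is interior, so its first-order condition gives
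$$\Phi_t(X_t)-\Phi_t(X_{t-1})-\langle q,\hat g_t+b\rangle=\max_{w}\sum_i\Big[(w_i-q_i)z_i-\frac{(\sqrt{w_i}-\sqrt{q_i})^2}{\eta\sqrt{q_i}}\Big],$$
where $w$ ranges over probability vectors. Each summand is a concave quadratic in $\sqrt{w_i}$. Maximizing them separately bounds the right side by
$$\sum_i\frac{\eta q_i^{3/2}z_i^2}{1-\eta\sqrt{q_i}z_i}\le\zeta_t+\langle q,b\rangle,\qquad\zeta_t:=4\eta\sum_iq_i^{3/2}x_i^2.$$
Here $0\le\zeta_t\le\sum_iq_i|x_i|\le4$. Since $\mathbb E_tx_i^2\le(1-p_i)/p_i$,
$$\mathbb E_t\zeta_t\le8\sqrt2\,\eta\sum_i\sqrt{p_i}(1-p_i)\le16\eta\sqrt{K(1-p_k)}.$$
Also $\langle q,\hat g_t\rangle\le g_{a_t,t}+2K\gamma$. Summing over rounds and applying Cauchy–Schwarz, we obtain $\sum_t\mathbb E_t\zeta_t\le16\sqrt{K\Lambda\bar n}$ and
$$X_{k,\tau}-\sum_tg_{a_t,t}\le2\sqrt{Km}+64K\Lambda+3\sqrt{K\Lambda\bar n}+\sum_t\zeta_t+4\sum_t\langle p_t,b_t\rangle.\tag{6}$$

*The cost of the bonus.* We have $\langle p_t,b_t\rangle=3\sum_i\beta_{i,t}(1-p_{i,t})$. Terms with $\beta_{i,t}=\beta_-$ contribute at most $3KT\beta_-\le3\sqrt{Km}$ in total.

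For each $i$, the other rounds form an initial segment on which $V_{i,t}<e^{2\Lambda}V_{i,0}$. On this segment $\sum_tv_{i,t}/V_{i,t}\le2\Lambda$, and
$$\beta_{i,t}(1-p_{i,t})=\sqrt{\lambda v_{i,t}/V_{i,t}}\,\sqrt{p_{i,t}(1-p_{i,t})}.$$
Cauchy–Schwarz over the pairs $(i,t)$ yields
$$\sum_t\langle p_t,b_t\rangle\le3\sqrt{Km}+6\sqrt{\lambda\Lambda K\bar n}.\tag{7}$$

*The estimation error.* The martingale $M_\tau=\sum_t(g_{k,t}-\hat g_{k,t})$ has increments at most 1 and conditional variances at most $v_{k,t}$. For $0<\theta\le1$, define
$$E_\theta=\max_{0\le\tau\le T}\big[\theta M_\tau-\theta^2(V_{k,\tau}-V_{k,0})\big].$$
The bound $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality give $\mathbb P\{E_\theta>x\}\le e^{-x}$.

Let $\Theta$ consist of the numbers $2^{-j}\beta_+$, $j\ge0$, that exceed $\beta_-/2$. Then
$$Z':=\sum_{\theta\in\Theta}\frac{[E_\theta-\lambda]_+}{\theta}\qquad\text{satisfies}\qquad\mathbb EZ'\le\frac{4e^{-\lambda}}{\beta_-}=4e^{-2\Lambda}\sqrt{Km}.$$

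Write $\beta=\beta_{k,\tau}$ and choose $\theta\in\Theta\cap(\beta/2,\beta]$. We have $\lambda/\beta\le\beta V_{k,\tau}$, and $\beta_{k,t}$ is nonincreasing in $t$. Hence
$$M_\tau\le\beta(V_{k,\tau}-V_{k,0})+2\beta V_{k,\tau}+Z'\le\sum_tb_{k,t}+6\Lambda\sqrt{Km}+Z'.$$
It follows that
$$\sum_tg_{k,t}\le X_{k,\tau}+6\Lambda\sqrt{Km}+Z'.\tag{8}$$

*Passing to realized counts.* A variable $Y\in[0,1]$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$ and $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. By Ville's inequality, both
$$E'=\max_\tau\tfrac14\sum_t(\zeta_t-2\mathbb E_t\zeta_t)\qquad\text{and}\qquad E''=\max_\tau\big(\bar n/2-n_k(\tau)\big)$$
exceed $x$ with probability at most $e^{-x}$. Since $\lambda\le m$,
$$\sum_t\zeta_t\le32\sqrt{K\Lambda\bar n}+4\lambda+4[E'-\lambda]_+,\qquad\bar n\le2n_k(\tau)+2m+2[E''-\lambda]_+.$$
Combining these bounds with (6)–(8) and $K\le m$ proves the inequality with
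$$Z_k=Z'+4[E'-\lambda]_++C\Lambda\sqrt{K[E''-\lambda]_+}.$$
The last two terms have total expectation at most $C\Lambda\sqrt K\,e^{-3\Lambda}$, which gives the stated bound on $\mathbb EZ_k$. ∎

#### A.5.2 Proof of Proposition 5

For each possible start $s$, either zero or a checkpoint, imagine an independent copy of Algorithm 1 running on rounds $s+1,\ldots,T$. Algorithm 2 follows initial segments of these copies. Let $Z_k^s$ be the variables of Lemma 9 for copy $s$.

For each possible end $s'>s$, either a checkpoint or $T$, let $k(s,s')$ be a best arm on $(s,s']$. This arm is deterministic. The leader $k_s$ depends only on earlier copies, so it is independent of copy $s$. There are $O(\Lambda)$ checkpoints, and therefore
$$Z:=\sum_{s<s'}Z^s_{k(s,s')}+\sum_{s>0}Z^s_{k_s}\qquad\text{satisfies}\qquad\mathbb EZ\le C\Lambda^2e^{-2\Lambda}\sqrt{Km}\le C\sqrt{Km}.$$
Since $s'\ge m$, a run occupying $(s,s']$ has regret against every arm at most
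$$C\Lambda\sqrt{Ks'}+Z^s_{k(s,s')}.\tag{9}$$

Fix a play path and an arm $i$, and put $L=\max\{m,4n_i\}$. If no checkpoint exceeds $2n_i$, then $T\le L$. We apply (9) to every run and sum the geometric series, obtaining $C\Lambda\sqrt{KL}+Z$.

Otherwise, the first checkpoint exceeding $2n_i$ is at most $L$. Arm $i$ has a strict majority of the pulls there and at all later checkpoints. The last run thus begins at a checkpoint $s\le L$ with $k_s=i$. By Lemma 9, its regret against $i$ is at most $C\Lambda\sqrt{K(m+n_i)}+Z^s_{k_s}$. All earlier runs end at distinct checkpoints at most $L$, and (9) handles them as before. ∎

#### A.5.3 Proof of Theorem 6

The lower bound is Theorem 2. For the upper bound, put $C_2=2^{11}C_1^2$ and
$$\Lambda=\min\{\kappa/\sqrt{2C_2},\ H\},\qquad m=\big\lceil\max\{Te^{1-\Lambda},\ C_2K\phi^2\Lambda^2\}\big\rceil.$$

Proposition 5 with parameters $1$ and $T$ always gives $\mathcal V\le C\sqrt{KT}$. This proves the claim if $\Lambda<1$, since $\kappa$ is then bounded. If $\Lambda\ge1$ and $m>T$, it gives $\mathcal V\le C\Lambda\sqrt{Km}$.

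In the remaining case, run Algorithm 2 on the coordinate averages. Apply Proposition 5 conditionally on all rewards. The hypotheses of Lemma 4 then hold with $A=C_1\Lambda\sqrt K$. Moreover, $\log D\ge2K\Lambda\ge K+\Lambda$, so $K\sqrt T/D\le e^{-\Lambda}\sqrt T\le\sqrt m$. Thus, in both cases with $\Lambda\ge1$,
$$\mathcal V\le C\Lambda\sqrt{Km}\le C\Lambda e^{-\Lambda/2}\sqrt{KT}+CK\phi H^2.$$
If $\Lambda=H$, the first term is at most $CK\phi H$. Otherwise it is at most $C\sqrt{KT}e^{-c\kappa}$. ∎

### A.6 Proof of Theorem 7

#### A.6.1 Lower bound

Use (1) with independent fair signs $\epsilon_t$. Set $y_{1,t}=1/2+\epsilon_t/4$, and $y_{i,t}=1/2-\epsilon_t/4$ for $i\ge2$. For every policy, $\Sigma:=2(Y_1(T)+Y_2(T))$ is a sum of $T$ independent fair signs. Put $x^2=4+128\phi^{-2}\log D$, with $x>0$.

Suppose $T\ge4x^2$. If those signs instead had mean $2x/\sqrt T$, Chebyshev's inequality would give $\Sigma\ge x\sqrt T$ with probability at least $1/2$. The Cauchy–Schwarz step of Lemma 8 therefore gives
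$$\mathbb P\{\Sigma\ge x\sqrt T\}\ge\tfrac14e^{-4x^2}.$$
By (3) and $\phi\ge48$,
$$\mathbb P\Big\{\max_{i\le2,\,d}N_{i,d}(T)>\frac{x\sqrt T}8\Big\}\le2De^{-\phi^2x^2/64}\le2e^{-18x^2}\le\tfrac18e^{-4x^2}.$$
Since $\max\{Y_1(T),Y_2(T)\}\ge\Sigma/4$, we obtain
$$\mathcal V^{\mathrm{fi}}\ge\frac{x\sqrt T}{64}e^{-4x^2}\ge c\sqrt T\,D^{-512/\phi^2}.$$

If $T<4x^2$, then $\sqrt Te^{-4x^2}\le1$. The first round of the construction for (5) gives $\mathcal V^{\mathrm{fi}}\ge1/8$, which suffices.

#### A.6.2 Upper bound

Put $C_3=144\cdot2^{11}$ and
$$\lambda=\min\Big\{\frac{\log D}{2C_3\phi^2},\ 8\log(KT)\Big\},\qquad m=\max\{Te^{-\lambda},\ C_3\phi^2\lambda\}.$$
The assumption on $D$ ensures $\lambda\ge8\log K$. Let $\eta$ range over $2^{-j}\sqrt{\lambda/m}$ for $0\le j\le\lceil\lambda\rceil$. All these values are at most $1/4$.

Before round $t$, the policy draws an independent fair bit $\chi_t$. It reads all vectors if $\chi_t=1$, and only its own otherwise. For the coordinate averages $g$, write $x_{i,t}=g_{i,t}-g_{a_t,t}$ and $\iota_{i,t}=\mathbf 1\{a_t\ne i\}$. Thus $u_i=\sum_t(1-\chi_t)\iota_{i,t}$.

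The policy starts with weights $w_{i,\eta}=1$ and plays $i$ with probability proportional to $\sum_\eta\eta w_{i,\eta}$. It then multiplies $w_{i,\eta}$ by
$$\exp\big(\chi_t(\eta x_{i,t}-\eta^2\iota_{i,t})\big).$$

Condition on the rewards. Each multiplier is at most $1+\chi_t\eta x_{i,t}$, because $e^{z-z^2}\le1+z$ for $|z|\le1/2$. The sampling rule makes $\sum_{i,\eta}\eta w_{i,\eta}x_{i,t}$ have conditional mean zero. The total weight is therefore a supermartingale.

For the analysis, define a second family of weights $w'_{i,\eta}$, starting at 1, with multipliers
$$\exp\big((1-2\chi_t)\eta x_{i,t}+(8\chi_t-6)\eta^2\iota_{i,t}\big).$$
This multiplier equals 1 if $a_t=i$. Otherwise its mean over $\chi_t$ is
$$e^{-2\eta^2}\cosh(\eta x_{i,t}-4\eta^2)\le e^{-2\eta^2}\cosh(2\eta)\le1.$$
Hence the sum $W$ of all final weights in both families satisfies $\mathbb EW\le2K(\lambda+2)$. For every $i$ and $\eta$,
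$$\eta\bar R_i-6\eta^2u_i=2\log w_{i,\eta}+\log w'_{i,\eta}\le3\log W.$$

Since $u_i\le T\le e^\lambda m$, the grid contains a value between $\frac12\sqrt{\lambda/(m+u_i)}$ and $\sqrt{\lambda/(m+u_i)}$. Using that value gives
$$\bar R_i\le12\sqrt{\lambda(m+u_i)}+Z,\qquad Z:=6\cdot2^\lambda\sqrt m\,[\log W-\lambda]_+.$$
As $[\log W-\lambda]_+\le e^{-\lambda}W$ and $K\le e^{\lambda/8}$, we have $\mathbb EZ\le C\sqrt m$.

Lemma 4 applies with $A=12\sqrt\lambda$. Since $K/D\le e^{-\lambda}$, it gives
$$\mathcal V^{\mathrm{fi}}\le C\sqrt{\lambda m}\le C\sqrt T\,e^{-\lambda/4}+C\phi\lambda.$$
Substituting the definition of $\lambda$ completes the proof. ∎
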